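# Nash Q-Learning with Switching between Optima and Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wellman first stated the convergence of multiagent Q-learning under an assumption that lets each stage game have either a globally optimal equilibrium or a saddle point. The proof turned out to need the same kind throughout, and later theorems forbid switching. We ask whether the algorithm converges when switching is allowed. Suppose that equilibrium payoffs are unique in the limiting stage games. We show that the algorithm converges for every discount factor $\beta<1/2$ and can fail for every $\beta>1/2$. With sample-average learning rates and positive visit frequencies, it converges for every $\beta<1$. For such rates, optima and saddle points can be replaced by a single condition $\beta\kappa<1$, where $\kappa$ measures the sensitivity of an equilibrium payoff. This condition admits all pure equilibria, and it is sharp at every regular equilibrium.

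## 1 Introduction

A Q-learning agent evaluates the next state by solving a small decision problem built from its current estimates. With several agents that problem is a game, and its character can change as the estimates change. Agents whose interests appear to coincide at one time may appear to be opposed at another.

Hu and Wellman [7] proposed evaluating a state by a Nash equilibrium of this *stage game*. Their convergence theorem assumes that each stage game has an equilibrium that is either best for both agents or a saddle point, and implicitly that equilibrium payoffs are unique. Bowling [3] showed that the contraction lemma behind the theorem fails when the two kinds are mixed. The journal version [8] therefore requires optima throughout or saddle points throughout, and Littman's friend-or-foe algorithm [10] fixes the kind in advance. A recent survey still gives the guarantee in this form [11]. Zinkevich, Greenwald and Littman [13] showed that value iteration can cycle in general-sum games.

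The failure of a lemma does not decide the theorem. We ask whether switching between optima and saddle points can actually prevent convergence. To our knowledge this has not been studied. The answer depends on how uniqueness is read, on the discount factor, and on whether the learning rates are *steady*, a condition met by the usual rates under stationary exploration.

| Payoffs are unique in | Learning rates | Convergence |
|---|---|---|
| limits of the stage games | arbitrary | holds for $\beta<1/2$, can fail for every $\beta>1/2$ |
| limits of the stage games | steady | holds for every $\beta<1$ |
| only the games encountered | arbitrary | can fail for every $\beta>0$ |

Our proof for steady rates does not compare the tables with an equilibrium. It bounds the Bellman residual by the size of the jumps in the selected payoffs. This also lets us address the question, left open in [7], of how far the restriction on stage games can be relaxed. We assign each equilibrium a *leverage* $\kappa\ge1$. In the absence of jumps, a uniform bound $\beta\kappa<1$ gives convergence. Conversely, every regular equilibrium with $\beta\kappa>1$ can be used to build a game in which learning does not converge.

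Some of our tools are borrowed. Noise is removed as in Tsitsiklis [12], and steadiness is a variant of Borkar's conditions for asynchronous updates [2]. Lemma 4 adapts an idea from Hager's treatment of piecewise Lipschitz maps [6]. That an iteration can be stable in lockstep and unstable in another order is known from the linear case [4].

## 2 The Stochastic Game Framework

### 2.1 The learning algorithm

We consider two-player games with finitely many states and actions, and discount factor $\beta\in[0,1)$. An *entry* $z=(s,i,j)$ is a state together with a joint action. It has rewards $r(z)=(r^1(z),r^2(z))$ and transition probabilities $p(\cdot|z)$. A transition may end the episode, in which case the continuation value is zero. We write $(Pv)(z)=\sum_{s'}p(s'|z)v(s')$, and $\|\cdot\|$ is the maximum over all coordinates, including both players.

The initial tables $Q_0=(Q^1_0,Q^2_0)$ are arbitrary. At time $t$ the agents hold, for each state $s$, a Nash equilibrium $\pi_t(s)$ of the bimatrix game $Q_t(s)$, with payoff vector $v_t(s)$. They play an entry $z_t$, observe a successor $s'_t$ drawn from $p(\cdot|z_t)$, and update

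$$Q_{t+1}(z)=(1-\alpha_t(z))Q_t(z)+\alpha_t(z)\,[r(z)+\beta v_t(s_t')].\tag{1}$$

The equilibria, the entry and the rates may depend on the history. Play may continue from $s'_t$ or restart at any state. The tables are bounded by $\max\{\|Q_0\|,\|r\|/(1-\beta)\}$.

We call $g_t=r+\beta Pv_t$ the *target* and $g_t-Q_t$ the *residual*. A zero residual identifies an equilibrium.

**Theorem 1** (Filar and Vrieze [5]; Theorem 2 in [7]) *Suppose that $\pi(s)$ is an equilibrium of $Q(s)$ with payoffs $v(s)$ for every $s$, and that $Q=r+\beta Pv$. Then $\pi$ is a stationary Nash equilibrium of the stochastic game, with values $v$.*

Such a $Q$ is a table of *Nash equilibrium Q-values*.

### 2.2 Optima, saddle points and leverage

Let $(x,y)$ be an equilibrium of a bimatrix game $(A,B)$, with supports $X,Y$ and payoffs $(v^1,v^2)$. It is an *optimum* if $v^1=\max A_{ij}$ and $v^2=\max B_{ij}$. It is a *saddle point* if neither player can be hurt by the other's deviation, that is, $x^\top Ay'\ge v^1$ and $x'^\top By\ge v^2$ for all mixed strategies $x',y'$.

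**Definition 1** *An* equalizer *for player 1 is a real vector $w$ indexed by $X$ such that*

$$\sum_{i\in X}w_i=1,\qquad \sum_{i\in X}w_iA_{ij}=v^1\quad\text{for all }j\in Y.$$

*Let $\kappa^1$ be the least value of $\sum_i|w_i|$ over equalizers, or $\infty$ if there is none. Define $\kappa^2$ symmetrically. The* leverage *of the equilibrium is $\max\{\kappa^1,\kappa^2\}$.*

An equalizer may have negative coordinates. Leverage 1 means that each player can guarantee its equilibrium payoff when both are confined to their supports, a situation discussed by Aumann and Maschler [1]. Optima, saddle points and all pure equilibria have leverage 1, with $w=x$.

## 3 Convergence of the Algorithm

Our first two assumptions follow [7].

**Assumption 1** *The rates satisfy $0\le\alpha_t(z)\le1$, with $\alpha_t(z)=0$ for $z\ne z_t$. For every $z$, almost surely $\sum_t\alpha_t(z)=\infty$ and $\sum_t\alpha_t(z)^2<\infty$.*

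**Assumption 2** *Every selected equilibrium $\pi_t(s)$ is an optimum or a saddle point. The kind may vary with both $s$ and $t$.*

The third makes uniqueness explicit. A *limit game* is a limit point of the sequence $Q_t(s)$ for some state $s$.

**Assumption 3** *In each limit game, all Nash equilibria have the same payoff vector.*

The theorems below use weaker forms of Assumptions 2 and 3. We say that a run has *$N$ types with constant $\kappa$* if, for each state $s$, the times can be divided into at most $N$ classes so that

$$\|v_t(s)-v_{t'}(s)\|\le\kappa\|Q_t(s)-Q_{t'}(s)\|\tag{2}$$

whenever $t$ and $t'$ are in the same class. We define the *jump size* of the run as

$$\Delta=\limsup_t\|v_{t+1}-v_t\|.$$

**Definition 2** *Let $\sigma_t(z)=\sum_{u<t}\alpha_u(z)$. The rates are* steady *if there are a nondecreasing sequence $\tau_t$ and numbers $\lambda_z>0$ such that $\sigma_t(z)-\lambda_z\tau_t$ converges for every $z$. We write $\Lambda=\max_z\lambda_z/\min_z\lambda_z$.*

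Let $n_t(z)$ count the visits to $z$. The rates $1/n_t(z)$ used in [7] are steady, with $\tau_t=\log t$ and $\Lambda=1$, whenever every entry has a positive limiting frequency $\mu_z$. The rates $n_t(z)^{-\gamma}$, with $1/2<\gamma<1$, are almost surely steady when the entries follow an irreducible Markov chain. In that case $n_t(z)=\mu_zt+O(\sqrt{t\log t})$, so $\sigma_t(z)-(\mu_zt)^{1-\gamma}/(1-\gamma)$ converges.

The convergence proofs rest on four lemmas.

**Lemma 1** *Under Assumption 2, a run has 2 types with constant 1. If all selected equilibria have leverage at most $\kappa$, the run has $N$ types with constant $\kappa$, where $N$ is the largest number of support pairs used at one state.*

**Proof.** Player 1's payoff is $\max A_{ij}$ at an optimum. At a saddle point,

$$v^1\le\min_{y'}x^\top Ay'\le\max_{x'}\min_{y'}x'^\top Ay'\le\max_{x'}x'^\top Ay=v^1,$$

so it is the maximin value. Both quantities are 1-Lipschitz in $A$.

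Now let $(x,y)$ and $(x',y')$ be equilibria of $(A,B)$ and $(A',B')$ with the same supports, and let $w$ be an equalizer for the first. Then $w^\top Ay'=v^1$. Also $w^\top A'y'=v'^1$, because every row in $X$ is a best response to $y'$. Hence

$$v'^1-v^1=w^\top(A'-A)y',\tag{3}$$

which gives (2). The same arguments apply to player 2. □

**Lemma 2** *Assumptions 1 and 3 imply $\Delta=0$.*

**Proof.** Take any subsequence along which $Q_t(s)$, $\pi_t(s)$ and $\pi_{t+1}(s)$ converge. Since $Q_{t+1}-Q_t\to0$, the two limiting strategy pairs are equilibria of the same limit game, so their payoffs agree. Compactness gives the result. □

**Lemma 3** *Let $R_0=Q_0$ and $R_{t+1}(z)=(1-\alpha_t(z))R_t(z)+\alpha_t(z)g_t(z)$. Under Assumption 1, almost surely $Q_t-R_t\to0$, and in every coordinate*

$$\liminf g_t\le\liminf Q_t\le\limsup Q_t\le\limsup g_t .$$

**Proof.** Fix a coordinate. For $t>T$,

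$$R_t=R_T\prod_{T\le j<t}(1-\alpha_j)+\sum_{T\le u<t}\omega_{u,t}\,g_u,\qquad \omega_{u,t}=\alpha_u\prod_{u<j<t}(1-\alpha_j).\tag{4}$$

This is a convex combination whose first weight tends to zero. The stated inequalities therefore hold for $R_t$.

The difference $e_t=Q_t-R_t$ satisfies $e_{t+1}=(1-\alpha_t)e_t+\alpha_t\xi_t$, where $\xi_t$ is a bounded martingale difference. Since $\sum\alpha_t^2<\infty$, the tails $h_t=\sum_{u\ge t}\alpha_u\xi_u$ exist and tend to zero almost surely. Now $e_{t+1}+h_{t+1}=(1-\alpha_t)(e_t+h_t)+\alpha_th_t$, and the same averaging argument gives $e_t\to0$. □

**Lemma 4** *Suppose a run has $N$ types with constant $\kappa$. For any $s$ and $t\le t'$, there are at most $N$ disjoint intervals $[t_l,u_l]\subseteq[t,t']$ such that*

$$\|v_{t'}(s)-v_t(s)\|\le\kappa\sum_l\|Q_{u_l}-Q_{t_l}\|+(N-1)\sup_{u\ge t}\|v_{u+1}-v_u\|.$$

**Proof.** Put $t_1=t$. Let $u_l$ be the last time in $[t_l,t']$ with the same type as $t_l$. If $u_l<t'$, put $t_{l+1}=u_l+1$. No type is used twice, so there are at most $N$ intervals. Apply (2) to the endpoints of each interval, and add the single steps between intervals. □

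From now on, conclusions hold almost surely on the event that the hypotheses hold. We first treat arbitrary learning rates. Let $\operatorname{osc}(Q)$ be the largest value of $\limsup Q_t-\liminf Q_t$ over all coordinates.

**Theorem 2** *Under Assumption 1, suppose a run has $N$ types with constant $\kappa$, and $\beta\kappa N<1$. Then*

$$\operatorname{osc}(Q)\le\frac{\beta(N-1)\Delta}{1-\beta\kappa N}.$$

*If $\Delta=0$, then $Q_t$ converges to Nash equilibrium Q-values.*

**Proof.** Lemma 4 gives $\operatorname{osc}(v)\le\kappa N\operatorname{osc}(Q)+(N-1)\Delta$, and Lemma 3 gives $\operatorname{osc}(Q)\le\beta\operatorname{osc}(v)$. The bound follows. If $\Delta=0$, both sequences converge, and their limits satisfy $Q=r+\beta Pv$ by Lemma 3. Apply Theorem 1 to any limit point of $\pi_t$. □

The case $N=\kappa=1$ is the guarantee of [8]. Our main theorem shows that steady rates remove $N$ from the condition on $\beta$.

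**Theorem 3** *Under Assumption 1, suppose the rates are steady, the run has $N$ types with constant $\kappa$, and $\beta\kappa<1$. Then*

$$\limsup_t\|g_t-Q_t\|\le\frac{\Lambda\beta(N-1)\Delta}{1-\beta\kappa}.\tag{5}$$

*The pair $(Q_t,v_t)$ converges if and only if $\Delta=0$. In that case $Q_t$ converges to Nash equilibrium Q-values.*

**Proof.** We bound the speed of the tables by the residual, and then the residual by the speed. Let

$$E_z=\limsup_t\|g_t(z)-R_t(z)\|,\qquad W=\max_z\lambda_zE_z<\infty .$$

Fix $\varepsilon\in(0,1)$. The constants in $O(\varepsilon)$ below do not depend on time or on $\varepsilon$.

For all sufficiently large $t$ and all $t'\ge t$, the recursion for $R$ gives

$$\|R_{t'}(z)-R_t(z)\|\le(E_z+\varepsilon)(\sigma_{t'}(z)-\sigma_t(z)).$$

By steadiness and Lemma 3,

$$\|Q_{t'}-Q_t\|\le(W+O(\varepsilon))(\tau_{t'}-\tau_t)+O(\varepsilon).$$

Apply this to the intervals of Lemma 4. They are disjoint, so their $\tau$-lengths add up to at most $\tau_{t'}-\tau_t$. Therefore

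$$\|g_{t'}-g_t\|\le(\beta\kappa W+O(\varepsilon))(\tau_{t'}-\tau_t)+\beta(N-1)\Delta+O(\varepsilon).$$

Fix an entry $z$ and omit it from the notation. Using steadiness again, there is a $T$ such that

$$\|g_t-g_u\|\le b_1(\sigma_t-\sigma_u)+b_0\qquad(T\le u\le t),\tag{6}$$

where $b_1=\beta\kappa W/\lambda_z+O(\varepsilon)$ and $b_0=\beta(N-1)\Delta+O(\varepsilon)$.

Consider $m_t=\sum_{T\le u<t}\omega_{u,t}(\sigma_t-\sigma_u)$, the weighted age of the targets averaged in (4). We have $m_T=0$ and

$$m_{t+1}\le(1-\alpha_t)(m_t+\alpha_t)+\alpha_t^2=(1-\alpha_t)m_t+\alpha_t,$$

so $m_t\le1$. Subtracting (4) from $g_t$ and using (6) gives $\|g_t-R_t\|\le b_1+b_0+o(1)$. Letting $\varepsilon\to0$, we obtain

$$\lambda_zE_z\le\beta\kappa W+\lambda_z\beta(N-1)\Delta .$$

Maximize over $z$ and solve for $W$. Since $E_z\le W/\lambda_z$ and $Q_t-R_t\to0$, inequality (5) follows.

If $v_t$ converges, then $\Delta=0$. Conversely, suppose $\Delta=0$. By (5), every limit point $(Q,v)$ of $(Q_t,v_t)$ satisfies $Q=r+\beta Pv$. Each limit point is reached along a subsequence on which the type at every state is constant. Two limit points reached with the same types satisfy

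$$\|Q-Q'\|\le\beta\|v-v'\|\le\beta\kappa\|Q-Q'\|,$$

and so coincide. Thus $(Q_t,v_t)$ is bounded, has finitely many limit points, and has increments tending to zero. It therefore converges, and Theorem 1 applies as before. □

Lemmas 1 and 2 now give the results announced in the introduction.

**Corollary 1** *Under Assumptions 1 and 3, $Q_t$ converges to Nash equilibrium Q-values in each of the following cases:*

1. *Assumption 2 holds and $\beta<1/2$.*
2. *Assumption 2 holds and the rates are steady.*
3. *The selected equilibria have leverage at most some $\kappa$ with $\beta\kappa<1$, and the rates are steady.*

Three remarks are in order. First, nothing is assumed about an equilibrium table $Q_*$, and the stochastic game may have several.

Second, (5) is informative even when learning does not converge. By Theorem 1, $\pi_t$ is an exact equilibrium for the rewards $r+Q_t-g_t$. In the true game, no deviation therefore gains more than $2\|g_t-Q_t\|/(1-\beta)$. Under Assumption 2 with $\Lambda=1$, this gain is asymptotically at most $2\beta\Delta/(1-\beta)^2$.

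Third, case 3 covers equilibria outside Assumption 2. For example, the first numerical table in Figure 6 of [7] has a unique equilibrium that is neither an optimum nor a saddle point. It is pure, so its leverage is 1.

## 4 Examples

All learning rates in this section are strictly below 1, as [7] requires.

### 4.1 A Ring Game

We show that the constant $1/2$ cannot be increased, even when uniqueness holds in the encountered games as well as in their limits.

**Theorem 4** *For every $\beta\in(1/2,1)$ there are a four-state game, initial tables, and a choice of actions and rates along a single trajectory, with the following properties almost surely. Assumptions 1–3 hold, every stage game encountered has exactly one equilibrium, and $Q_t$ does not converge. The game also has Nash equilibrium Q-values whose stage games all have optima and unique equilibrium payoffs.*

**Proof.** *The game.* Write $\beta=\frac12+2a$, so that $0<a<\frac14$. There are three ring states, indexed modulo 3, and a hub. Each ring state has the following rewards, with player 1 choosing the row.

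| | $U$ | $D$ |
|---|---|---|
| $U$ | $\frac12,\ \frac12$ | $-\frac12,\ -\frac12$ |
| $D$ | $0,\ -2$ | $-\frac12-a,\ -\frac12-a$ |

The entry $(D,U)$ leads to the hub. The other three entries lead to the preceding ring state. At the hub, player 1 either stays, with rewards $(0,0)$, or leaves for a uniformly random ring state, with rewards $(-2,-2)$.

We initialize the hub entries and the $(D,U)$ entries at their rewards. Ring payoffs will remain in $[-1,1]$. Staying is then always the unique equilibrium at the hub. It is an optimum with payoffs $(0,0)$, so the $(D,U)$ entries never change.

*The stage games.* Each ring table will have the form

| | $U$ | $D$ |
|---|---|---|
| $U$ | $u,\ u$ | $e-\eta,\ e$ |
| $D$ | $0,\ -2$ | $d,\ d$ |

with $0<\eta\le a/4$, and will lie in one of three regions.

1. $u=-a$, $-1\le d\le0$ and $d\le e<d+\eta$. Row $D$ is strictly dominant. The unique equilibrium is $(D,D)$, and it is a saddle point because $0\ge d$ and $e\ge d$.
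2. $d=0$, $e>\eta$ and $u\le e-\eta$. Column $D$ is strictly dominant. The unique equilibrium is $(U,D)$, an optimum.
3. $d=0$, $e=a$ and $u>a$. Row $U$ is strictly dominant. The unique equilibrium is $(U,U)$, an optimum.

The triple $(u,e,d)$ will travel back and forth along, or close to, the path

$$\text{Low}=(-a,-1,-1)\ \to\ (-a,0,0)\ \to\ (-a,a,0)\ \to\ (1,a,0)=\text{High}.\tag{7}$$

The equilibrium payoffs are $(-1,-1)$ at Low and $(1,1)$ at High.

*One passage.* If the preceding state is High, the targets of $(u,e,d)$ are $(1+2a,\,2a,\,a)$. If it is Low, they are $(-2a,\,-1-2a,\,-1-3a)$. In both cases every target lies at least $a$ beyond the corresponding end of (7). Throughout a passage toward that end, each coordinate is at a distance between $a$ and $2$ from its target. A move of length $\ell<a$ is therefore produced by one update with a rate between $\ell/2$ and $\ell/a$.

Let $\eta_0$ be the value of $\eta$ at the start of the passage. The two players have equal targets at the three moving entries. Hence the form of the table is preserved, and $\eta$ shrinks in proportion to the distance of $e$ from its target. It stays above $a\eta_0/2$. Over the whole passage it is multiplied by $a/(1+2a)$ going up and by $2a/(1+3a)$ going down. Both factors are below $1/2$.

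We make the passage in finitely many moves, each of length at most $2\eta_0$.

- On the first leg of (7), move $e$ and $d$ alternately by equal amounts smaller than $a\eta_0/2$. Move $e$ first when going up, and $d$ first when going down. The table stays in region 1.
- On the second leg, move $e$, avoiding the single position at which $e=\eta$. The table stays in regions 1 and 2.
- On the third leg, move $u$, crossing the interval $(a-\eta,a]$ in one step. The table stays in regions 2 and 3.

Thus a ring state can be made to copy the position of its predecessor.

*The schedule.* Start at (High, Low, Low), with $\eta=a/4$ everywhere. Let state 2 copy state 1, and then let state 1 copy state 3. The result is (Low, High, Low), a rotation of the initial configuration. Repeat forever. Every ring state is High and Low infinitely often, so $Q_t$ does not converge.

To reach the state where the next move is due, the agents play $(D,U)$, stay once at the hub, and leave, repeating as necessary. These entries use the rate $1/(n+1)$ at their $n$th visit, and the detours change no ring table. Each moving entry travels a distance between 1 and 2 per passage. Its rates in that passage sum to at least $1/2$, and their squares sum to at most $4\eta_0/a^2$. Since $\eta_0$ decreases geometrically, Assumption 1 holds.

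*The limit games.* At the hub, staying remains strictly best. At a ring state, a limit game has $\eta=0$ and lies on the path (7).

On the first leg we have $e=d$. If player 2 gave $U$ positive probability, player 1 would strictly prefer $D$, and player 2 would then strictly prefer $D$. So player 2 plays $D$ in every equilibrium, and the payoffs are $(d,d)$. On the rest of the path, if $u<e$, column $D$ is strictly dominant and the only equilibrium is $(U,D)$. If $u\ge e$, row $U$ is strictly dominant and the payoffs are $(u,u)$. This proves Assumption 3.

*An equilibrium table.* Put $V=1/(2-2\beta)$ and $H=\max\{0,\beta V-2\}$. Give both players continuation value $V$ on the ring and $H$ at the hub. In the resulting ring games, row $U$ is strictly dominant, and the unique equilibrium $(U,U)$ is an optimum worth $V$. The hub game has identical payoffs for the two players, and every equilibrium is an optimum worth $H$. By Theorem 1 these are Nash equilibrium Q-values. □

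If we ask only for $\Delta=0$, a simpler ring works at $\beta=1/2$ with the rates $1/(n+1)$ and restarts. At each of three states, player 2 has zero rewards and Q-values, and chooses $U$ or $D$. These pay player 1 respectively $\frac12$ and $-\frac12$, and lead to the preceding state. Player 1's entries $(u,d)$ start at High $=(1,0)$, with $U$ selected, or at Low $=(0,-1)$, with $D$ selected. They stay in $[0,1]\times[-1,0]$, so $U$ is always an optimum and $D$ a saddle point.

Use the same order of passages. If the $m$th passage is upward, play $D$ until $d$ is within $2^{-m}$ of its target, change the selection to $U$, and do the same for $u$. Downward passages are symmetric. After a passage, the distance from High or Low is at most half that of the predecessor, plus $2^{-m}$. These distances tend to zero, and so do the jumps $u-d$ at the changes of selection. Thus the strict inequality in Theorem 2 is needed, and the order of visits alone can destroy convergence.

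### 4.2 Equilibria of High Leverage

An equilibrium $(x,y)$ of $(A,B)$ is *regular* if its supports have equal size, all actions outside them are strictly inferior, and the linear system $A_{XY}y=v^1\mathbf 1$, $\sum_jy_j=1$ in the unknowns $(y,v^1)$ is nonsingular, as is its counterpart for $B$. The transposed systems then give unique equalizers. Every nearby game has exactly one equilibrium with the same supports. It depends smoothly on the game, and its leverage depends continuously on the game.

**Theorem 5** *Let $(x,y)$ be a regular equilibrium of $(A,B)$ with leverage $\kappa$, normalized to have payoffs $(0,0)$. Let $1/\kappa<\beta<1$ and $\varepsilon>0$. There are a stochastic game with deterministic transitions and a box of initial tables such that the following hold for any fixed sequence of entries and rates $\alpha_t<1$ that satisfies Assumption 1 and is steady with $\Lambda=1$.*

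1. *Every encountered or limit game is either within $\varepsilon$ of $(A,B)$, or is a one-player choice in which all equilibria are optima. Selecting the equilibrium with supports $X,Y$ in the former gives $\Delta=0$.*
2. *For almost every initial table in the box, $Q_t$ does not converge.*

Uniformly random play with uniform restarts and rates $1/(n+1)$ almost surely produces such a sequence.

**Proof.** *The game.* By symmetry, suppose that player 1's equalizer $w$ has $\sum_i|w_i|=\kappa$. Its positive coordinates sum to $w_+=(\kappa+1)/2$. Its negative coordinates sum to $-w_-$, where $w_-=(\kappa-1)/2>0$.

A *copy with successors $(s,s')$* is a state with rewards $(A,B)$ in which rows with $w_i>0$ lead to $s$, rows with $w_i<0$ lead to $s'$, and all other rows end the episode. A *choice with successor $s$* is a state in which player 1 either goes to $s$ with rewards $(0,0)$, or ends the episode with rewards $(-\delta,0)$. The integer $L$ and the number $\delta>0$ will be chosen below. The states are as follows.

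| State | Kind | Successors |
|---|---|---|
| $s_1^+$ | copy | $(c_2,\text{end})$ |
| $s_1^-$ | copy | $(\text{end},c_2)$ |
| $s_{l+1}^\pm$, $1\le l<L$ | copy | $(s_l^\pm,s_l^\mp)$ |
| $c_1$ | choice | $s_L^+$ |
| $s_0$ | copy | $(\text{end},c_1)$ |
| $c_2$ | choice | $s_0$ |

Initialize player 2's table, and every entry that ends the episode, at the rewards. Player 2's selected payoffs are always zero, so these coordinates never change. For the remaining coordinates, write $q_z=Q^1(z)-r^1(z)$. The update is $q_z\leftarrow(1-\alpha)q_z+\alpha F_z(q)$, where $F_z(q)$ is $\beta$ times player 1's payoff at the successor of $z$. By (3), the payoff at a copy is

$$v^1(s)=\sum_{i,j}w_i\,y'_j\,q_{(s,i,j)},\tag{8}$$

where $y'$ is player 2's current equilibrium strategy and $q=0$ at entries that end the episode. The payoff at a choice is $\max\{q_z,-\delta\}$.

*The box.* Put $\rho=\kappa^{L+1}\delta$. Require

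- $|q_z|\le\kappa^l\delta$ at $s_l^\pm$,
- $|q_z|\le\rho$ at $c_1$,
- $-\delta\le q_z\le\rho$ at $s_0$,
- $-\kappa\rho\le q_z\le\kappa\delta$ at $c_2$.

Given $L$, take $\delta$ so small that all copies are within $\varepsilon$ of $(A,B)$ and retain the regular equilibrium. By (8), on this box we have $|v^1(s_l^\pm)|\le\kappa^{l+1}\delta$, $v^1(c_1)\in[-\delta,\rho]$, $v^1(s_0)\in[-\kappa\rho,\kappa\delta]$ and $v^1(c_2)\in[-\delta,\kappa\delta]$. So every update preserves the box. The payoffs are continuous on it, which gives $\Delta=0$ and proves part 1.

*The fixed point.* By Lemma 3, a limit of $q_t$ must satisfy $q=F(q)$. At such a point let $h=v^1(c_2)$. By (8) and induction, the sum of $v^1(s_l^+)$ and $v^1(s_l^-)$ is $\beta^lh$, and their difference is $(\beta\kappa)^lh$. Therefore

$$h=\max\Big\{-\delta,\ -\beta^2w_-\max\big\{-\delta,\ \tfrac12\beta^{L+1}(\kappa^L+1)h\big\}\Big\}.$$

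The right side is nonincreasing in $h$ and vanishes at zero. Hence $h=0$ and $q=0$.

The map $F$ is smooth near $0$. Let $M$ be its derivative there. The equation $Mq=\mu q$ is the system just solved, with the maxima removed and $\beta$ replaced by $\beta/\mu$. It has a nonzero solution for

$$\mu=\beta\Big[\tfrac12w_-(\kappa^L+1)\Big]^{1/(L+3)}e^{\mathrm i\pi/(L+3)} .$$

As $L\to\infty$ this tends to $\beta\kappa>1$. Fix $L$ with $\operatorname{Re}\mu>1$. Then $C=\exp(M-I)$ has an eigenvalue of modulus greater than 1.

*Almost no run tends to zero.* We use the standard cone argument. Split the space as $V_+\oplus V_-$, the invariant subspaces of $C$ for eigenvalues of modulus greater than 1 and at most 1. Choose norms on them and numbers $1<\gamma_-<\gamma_+$ such that $C$ expands $V_+$ by at least $\gamma_+$ and expands $V_-$ by at most $\gamma_-$. On the whole space use the maximum of the two norms, written $|\cdot|$. Put $\theta=(\gamma_+-\gamma_-)/2$.

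Rescale $\tau$ so that all $\lambda_z=1$, and choose times $t_n$ with $\tau_{t_n}-n\to0$. We claim that there is a closed ball $K$ about $0$ such that, for large $n$, the difference $d_t$ of any two runs staying in $K$ from time $t_n$ satisfies

$$|d_{t_{n+1}}-Cd_{t_n}|\le\theta|d_{t_n}|.\tag{9}$$

Indeed, $d_{t+1}=(I+H_t(M_t-I))d_t$, where $H_t=\operatorname{diag}(\alpha_t(z))$ and $M_t$ is an average of derivatives of $F$ in $K$. Let $\zeta$ bound the distance of those derivatives from $M$. Divide $[t_n,t_{n+1})$ into $m$ blocks of $\tau$-length $1/m+o(1)$. Steadiness gives $\sum H_t=I/m+o(1)$ on each block, so the product over the block is

$$I+(M-I)/m+O(1/m^2+\zeta/m)+o(1).$$

The product over all blocks is $C+O(1/m+\zeta)+o(1)$. Taking $m$ large, $K$ small and then $n$ large proves (9).

Suppose the $V_+$ component of $d_{t_n}$ is at least as large as its $V_-$ component. By (9), the same holds at $t_{n+1}$, and the norm has grown by a factor of at least $(\gamma_++\gamma_-)/2>1$. Two runs that differ at time $t_n$ by a nonzero vector of $V_+$ therefore cannot both stay in $K$.

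Let $Z_n$ be the closed set of points whose runs, started at time $t_n$, stay in $K$. It meets every line parallel to a fixed nonzero vector of $V_+$ at most once, so it has measure zero.

Finally, no state leads to itself, so $F_z$ does not depend on $q_z$. An update thus acts on each line parallel to the $z$-axis as an affine map of slope $1-\alpha>0$. By Fubini's theorem, preimages of null sets are null. Every run that tends to zero lies in $Z_n$ at time $t_n$ for all large $n$, so the initial points of such runs form a null set. □

If $(x,y)$ is the only equilibrium of $(A,B)$, nearby games also have only one equilibrium, and Assumption 3 holds in this construction for small $\varepsilon$. For any $\kappa>1$, the game

$$A=\begin{bmatrix}\kappa+1&0\\ \kappa&1\end{bmatrix},\qquad B=\begin{bmatrix}0&1\\1&0\end{bmatrix}$$

has a unique equilibrium, in which both players mix equally. It is regular, with $w=(\frac{1-\kappa}2,\frac{1+\kappa}2)$ and leverage $\kappa$. Section 5 of [7] asks whether uniqueness suffices without optima or saddle points. This example shows that unique equilibrium payoffs do not suffice for any $\beta>0$.

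### 4.3 A Game with Persistent Jumps

The last example explains why Assumption 3 refers to limit games. It adapts the cycle in Jordan's matching pennies game [9].

**Proposition 1** *For every $\beta\in(0,1/2]$ there is a run with steady rates that satisfies Assumptions 1 and 2, encounters only stage games with exactly one equilibrium, and does not converge.*

**Proof.** Take four states $l=1,\dots,4$, indexed cyclically. Player 1 moves at odd states and player 2 at even states. The mover either stops the episode or continues to state $l-1$, and receives 0 in both cases. The other player receives $-\chi_l$ or $\chi_l$ respectively, where $\chi=(1,1,1,-1)$.

Initialize the stopping entries at their rewards. Write the Q-values of continuing as $\beta x_l$ for the mover and $\chi_l+b_l$ for the other player. The target of $b_l$ is $\beta^2\max\{x_{l-1},0\}$. The target of $x_l$ is $\chi_{l-1}+b_{l-1}$ if $x_{l-1}>0$, and $-\chi_{l-1}$ if $x_{l-1}<0$. The bounds $|x_l|\le\frac43$ and $0\le b_l\le\frac13$ are preserved. Hence the target of $x_l$ has the sign of $\chi_{l-1}x_{l-1}$ and magnitude in $[\frac23,\frac43]$.

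Using restarts, visit the entries in a fixed cyclic order, with rate $1/(n+n_0)$ at the $n$th visit. These rates are steady, with $\tau_t=\sigma_t(z)$ for any one entry $z$. Start with $b_l=0$ and $x_l=\vartheta$, where $\vartheta\in(\frac23,1)$ lies outside the field $\mathbb Q(\beta)$. At all times $x_l=c\vartheta+c'$ with $c>0$ and $c,c'\in\mathbb Q(\beta)$, so $x_l\ne0$. Every stage game therefore has a unique equilibrium. It is an optimum if the mover's choice is the better one for the other player, and a saddle point otherwise.

Initially $x_1$ is the only variable whose sign disagrees with its target. Only such a variable can change sign, and it eventually does. The disagreement then passes to the next state. This divides time into infinitely many phases, each ending in a sign change.

For large $n_0$, every phase has $\tau$-length at least $0.1$. To see this, let $o(1)$ denote terms that vanish as $n_0\to\infty$. A variable that begins its phase with magnitude at least $0.17$ needs length at least $\log(1+0.17\cdot\frac34)-o(1)>0.1$ to reach zero. In the first four phases the starting magnitude is at least $\frac23$. Later, the variable has spent the previous three phases approaching targets of its own sign. By induction its starting magnitude is at least $\frac23(1-e^{-0.3})-o(1)>0.17$.

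Each $x_l$ is thus above $0.17$ and below $-0.17$ infinitely often. □

Every stage game of this shape has an optimum or a saddle point, even when the mover is indifferent. The printed hypothesis of [7] on $Q_*$ therefore holds as well. Together with Theorem 4, this establishes the last row of the table in Section 1.

## 5 Discussion of the Assumptions

Like those of [7, 8], our hypotheses concern the run and cannot in general be read off the rewards. In some games part of the check is automatic. If only one agent moves at each state and pure equilibria are selected, then (5) holds for all steady rates, with $\kappa=1$ and $N$ the largest number of actions. In such games, persistent jumps are the only possible obstacle to convergence.

Theorems 2 and 3 do not use the number of players. With any number of players, optima and pure equilibria give finitely many types with constant 1. So do saddle points, defined so that no player is hurt by any deviation of the others.

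One case remains open. At $\beta=1/2$ we have shown that Assumptions 1 and 2 with $\Delta=0$ are insufficient. We do not know whether the stronger Assumption 3 suffices at that single value with arbitrary rates.

## 6 Summary

When limiting equilibrium payoffs are unique, Nash Q-learning tolerates switching between optima and saddle points for $\beta<1/2$, and the constant $1/2$ cannot be increased. With steady learning rates it tolerates switching for every $\beta<1$, and its residual is bounded in proportion to the jumps in the selected payoffs. For these rates the relevant property of a stage equilibrium is its leverage. A bound $\beta\kappa<1$ gives convergence in the absence of jumps, and no regular equilibrium with $\beta\kappa>1$ can be admitted together with its neighbors.
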